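# On the Last-Iterate Convergence of Weighted AdaGrad with Momentum in Smooth Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous gradient play cycles or diverges on bilinear games. Guarantees for adaptive methods in such games have therefore relied on an added device, such as an extra-gradient or optimistic step. We show that the weighted coordinate-wise learning rate of Zou and Shen can replace this device.

We consider monotone games that have an equilibrium, whose operator $F$ and Jacobian are Lipschitz, and which satisfy a polynomial growth condition. The weights are $a_t=\exp(t^\kappa)$ with $0<\kappa\le 1/2$. The noise has bounded moments of all orders, and its coordinate variances approach constants at rate $t^{-\kappa/2}$. If one of these constants is zero, the learning rate includes a non-decaying stabilizer.

For every momentum and interpolation factor, the last iterate then satisfies $\|F(x_t)\|^2\le t^{-\kappa/3+o(1)}$ almost surely. On every affine monotone game with an equilibrium the bound improves to $t^{-\kappa/2+o(1)}$, and this exponent is exact in the worst case. The results also cover Adam and RMSProp with base rate $t^{-1/2}$ and $\beta_{2,t}=1-t^{\kappa-1}$. In contrast, uniform weights, polynomial weights and a learning rate shared by all coordinates each fail almost surely on a noisy two-dimensional bilinear game.

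## 1 Introduction

Consider the problem

$$\text{find } x^*\in\mathbb R^d \text{ such that } F(x^*)=0, \tag{1}$$

where $F$ is observed through unbiased estimates and is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$. Convex minimization is the case $F=\nabla f$. A convex-concave game $\min_{x'}\max_{x''}\mathcal L(x',x'')$ gives $F=(\nabla_{x'}\mathcal L,-\nabla_{x''}\mathcal L)$. Such games are the standard model for the difficulties of adversarial training.

The main difficulty is rotation. In the bilinear game

$$\mathcal L(x',x'')=x'x'',\qquad F(x)=(x'',-x'), \tag{2}$$

the vector $F(x)$ is orthogonal to $x$. A step $x-\gamma F(x)$ therefore never approaches the equilibrium, whatever the scalar $\gamma$. Recurrence also affects a wide class of learning dynamics in zero-sum games [14].

**Mechanisms against cycling.** The known remedies alter the update. They include optimism [4], extra-gradient steps and averaging [9], negative momentum with alternating updates [10], and anchoring [16]. Under persistent noise even the extra-gradient method can fail on (2). Hsieh et al. [11] restore almost sure convergence by using two different stepsizes, and they obtain the rate $O(1/t)$ on affine problems.

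**Adaptive learning rate.** AdaGrad [6] and Adam [12] give each coordinate its own stepsize. Zou and Shen [21] connected them through a weight sequence $\{a_t\}$ in the accumulator, and combined it with a unified momentum scheme in the method AdaUSM. Their non-convex minimization bound has order $\log(\sum_{t\le T}a_t)/\sqrt T$. The weights were meant to exploit recent gradients, but this bound only deteriorates as they grow. It leaves open what the weights can accomplish.

For games, adaptive stepsizes have been analyzed on top of an extra-gradient or optimistic step. Examples are the methods of Antonakopoulos et al. [1] and Ene and Nguyen [7], optimistic AdaGrad [13], and extra-gradient AMSGrad [5]. In these analyses the added step is what overcomes the rotation.

Closer to our mechanism is the backward error analysis of Cattaneo et al. [2]. It shows that the memory of Adam produces a correction involving a perturbed $\ell_1$-norm of the gradient. An ODE study of local behavior and implicit regularization in zero-sum games appears in [8]. We know of no earlier global last-iterate guarantee for an Adam-type method that covers bilinear games and uses none of the devices above.

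In this paper we prove that the weighted accumulator itself damps rotation. Our contributions are as follows.

- We give a joint Lyapunov function for the iterate and the accumulator. It dissipates whenever the accumulator lags behind the squared gradient, and rotation forces such a lag.
- For weights $\exp(t^\kappa)$ with $0<\kappa\le1/2$, we prove almost sure last-iterate convergence at a polynomial rate, under the smoothness, growth and noise assumptions of Section 2. No problem constant is used to set the parameters. Under additive noise, one sample per step suffices.
- We show that the exponent is exact for affine games. We also show that convergence can fail if the weights are polynomial, if the learning rate is scalar, or if the variance assumption is dropped.
- We transfer the upper and lower bounds to Adam and RMSProp with $\beta_{2,t}=1-t^{\kappa-1}$.

Our rates are slower than those of methods designed for games, such as [11]. The new finding is that these standard optimizers converge at all.

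## 2 Notations and Preliminaries

**Notations.** Products, quotients and powers of vectors are coordinate-wise. The norm is Euclidean, $J$ is the Jacobian of $F$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. At step $t$ we observe $g_t=F(x_t)+\xi_t$. We write $\mathbb E_t$ for the expectation given everything before $\xi_t$, and call a quantity *predictable* if it is determined by that information.

All estimates are along a fixed sample path. We write $X_t=\tilde O(Y_t)$, or $\|X_t\|\lesssim Y_t$, if for each $\delta>0$ we have $\|X_t\|\le t^\delta Y_t$ for all large $t$.

**Assumptions on the game.** Throughout, $F$ is monotone, $F$ and $J$ are Lipschitz, and $X^*=F^{-1}(0)$ is nonempty. Monotonicity gives $\langle J(x)v,v\rangle\ge0$ for all $x,v$. Our growth condition has an exponent $\tau\in[0,1]$, with the convention $0^0=1$.

**(G)** There are a subspace $V$ containing the range of $F$, a point $x^*\in X^*$ and a constant $K$ such that
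$$\|\Pi_V(x-x^*)\|\le K\|F(x)\|^\tau(1+\|F(x)\|)^K\quad\text{for all }x.$$

**Remark 1.** Condition (G) holds in each of the following cases.

1. It holds with $\tau=0$ and $V=\mathbb R^d$ if $\|F(x)\|\ge\|x\|^c$ for some $c>0$ and all large $\|x\|$.
2. It holds with $\tau=1$ for every affine monotone $F(x)=A(x-x^*)$. Since $A+A^\top\succeq0$, the equation $Av=0$ implies $(A+A^\top)v=0$. Hence $\ker A=\ker A^\top$, and we take $V=\operatorname{ran}A=(\ker A)^\perp$.
3. It holds with $\tau=1$ for $F(x)=\nabla\varphi(x)+Sx$, where $\varphi$ is convex and $L$-smooth and $S$ is skew-symmetric and invertible. Indeed, cocoercivity of $\nabla\varphi$ gives $\sigma_{\min}(S)\|x-x^*\|\le\|F(x)\|+(L\|F(x)\|\|x-x^*\|)^{1/2}$.

**Assumptions on the weights and noise.** Let $a_t>0$, $A_t=\sum_{i\le t}a_i$ and $\theta_t=a_t/A_t$. For an exponent $\kappa\in[0,1/2]$ we require:

**(W)** $c_1t^{\kappa-1}\le\theta_t\le c_2t^{\kappa-1}$ for some constants $c_1,c_2>0$.

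Uniform and polynomially growing weights have $\kappa=0$. For $\kappa>0$, the weights $a_t=\exp(t^\kappa)$ satisfy (W). On the noise we assume:

**(A1)** $\mathbb E_t\xi_t=0$.

**(A2)** For every $n$ there is a constant $C_n$ with $\mathbb E_t\|\xi_t\|^n\le C_n$.

**(A3)** There are constants $\sigma_k\ge0$ and $C$ with $|\mathbb E_t\xi_{t,k}^2-\sigma_k^2|\le Ct^{-\kappa/2}$. Moreover $\varsigma_k:=(\sigma_k^2+\epsilon')^{1/2}>0$ for all $k$, where $\epsilon'$ is the stabilizer in Algorithm 1.

**Remark 2.** These assumptions cover i.i.d. additive noise with all moments finite, such as Gaussian noise. With $\epsilon'>0$ they also cover exact gradients. They then cover any state-dependent noise obeying (A1) and (A2) as well, provided it is averaged over mini-batches of size $\lceil t^{\kappa/2}\rceil$.

## 3 Weighted AdaGrad with Momentum in Games

We run AdaUSM on $F$, with the stabilizers placed under the square root.

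> **Algorithm 1: AdaUSM for problem (1)**
>
> **Parameters:** $x_1\in\mathbb R^d$, $\eta>0$, $0\le\mu<1$, $\lambda\ge0$, weights $\{a_t\}$, and $\epsilon,\epsilon'\ge0$ with $\epsilon+\epsilon'>0$. Set $m_0=v_0=0$ and $\gamma_t=\eta/\sqrt t$.
>
> **For** $t=1,2,\dots$
>
> 1. Observe $g_t$ and set $v_t=v_{t-1}+a_tg_t^2$.
> 2. Set $q_t=(v_t/A_t+\epsilon/t+\epsilon')^{1/2}$ and $\eta_t=\gamma_t/q_t$.
> 3. Set $m_t=\mu\rho_tm_{t-1}-\eta_tg_t$.
> 4. Set $x_{t+1}=x_t+m_t+\lambda\mu(m_t-m_{t-1})$.
>
> **Momentum rule:** either $\rho_t=1$ (USM), or $\rho_t=\eta_t/\eta_{t-1}$ with $\rho_1=1$ (EMA).

For $\epsilon'=0$ the learning rate is $\eta/\sqrt{v_t/\bar a_t+\epsilon}$ with $\bar a_t=A_t/t$, which is the weighted rate of [21]. The USM rule gives AdaHB for $\lambda=0$ and AdaNAG for $\lambda=1$. The EMA rule gives Adam, as explained in Section 4. Each coordinate uses only its own gradients, so the players need not communicate.

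### 3.1 Main results

**Theorem 1.** Assume (W) and (A1)–(A3) with $0<\kappa\le1/2$. For every choice of the remaining parameters and either momentum rule, the following hold almost surely.

**(a)** If (G) holds with exponent $\tau$, then $\operatorname{dist}(x_t,X^*)\to0$ and
$$\|F(x_t)\|^2=\tilde O\big(t^{-\kappa/(3-\tau)}\big).$$

**(b)** Without (G), we have $\|F(x_t)\|^2=\tilde O(t^{-\kappa/3})$ on the event $\|x_t\|=\tilde O(1)$. This event includes all paths with bounded iterates.

Part (a) assumes no bound on the iterates or gradients. Together with Remark 1 it gives the following.

**Corollary 1.** Under the weight and noise assumptions of Theorem 1, every affine monotone game with an equilibrium satisfies $\|F(x_t)\|^2=\tilde O(t^{-\kappa/2})$ almost surely. This includes bilinear games of any shape and rank.

The next theorem shows which ingredients are responsible.

**Theorem 2.** Consider the game (2), with weights satisfying (W) for some $0\le\kappa\le1/2$. For every choice of the remaining parameters and either momentum rule, the following hold almost surely.

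**(a)** If the $\xi_{t,k}$ are independent uniform signs, then
$$\limsup_{t\to\infty}\,t^{\kappa/2}\|F(x_t)\|^2>0.$$
In particular, $x_t\not\to0$ for uniform or polynomially growing weights.

**(b)** With the same noise, if both coordinates accumulate $\|g_t\|^2$ in place of $g_{t,k}^2$, then $x_t\not\to0$.

**(c)** There is an unbiased oracle with $|\xi_{t,k}|\le2$ for which the iterates of Algorithm 1 satisfy $x_t\not\to0$.

**Remark 3.** Within the family (W), the method converges on the noisy game in (a) if and only if $\kappa>0$. In that case
$$\limsup_{t\to\infty}\frac{\log\|F(x_t)\|^2}{\log t}=-\frac\kappa2\quad\text{almost surely.}$$
Here $\log A_t$ has order $t^\kappa$, so the rate is $(\log A_t)^{-1/2}$ up to a factor $t^{o(1)}$. The quantity that weakens the minimization bound of [21] is the one that drives convergence in this game.

**Remark 4.** The proofs use $\lambda\mu$ only as a fixed constant. Setting $\mu=0$ and replacing $\lambda\mu$ by $1$ gives the optimistic update $x_{t+1}=x_t-2\eta_tg_t+\eta_{t-1}g_{t-1}$. Thus this form of optimism does not rescue polynomial weights under noise.

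## 4 Relationship with Adam/RMSProp

### 4.1 Adam

Consider Adam with a second-moment schedule of the type studied for minimization in [22]:

$$\hat m_t=\beta_1\hat m_{t-1}+(1-\beta_1)g_t,\qquad \hat v_t=\beta_{2,t}\hat v_{t-1}+(1-\beta_{2,t})g_t^2,$$

$$x_{t+1}=x_t-\frac{\bar\eta}{\sqrt t}\,\frac{\hat m_t}{\sqrt{\hat v_t+\epsilon'}},\qquad \beta_{2,t}=1-t^{\kappa-1},\qquad \hat m_0=\hat v_0=0. \tag{3}$$

Define weights by $A_1=1$ and $A_t=A_{t-1}/\beta_{2,t}$. Then $\theta_t=t^{\kappa-1}$ and $\hat v_t=v_t/A_t$. Take $\mu=\beta_1$, $\lambda=\epsilon=0$, $\eta=(1-\beta_1)\bar\eta$ and $m_t=-\eta_t\hat m_t/(1-\beta_1)$. With these choices (3) is Algorithm 1 under the EMA rule.

**Corollary 2.** Under their respective assumptions, Theorems 1 and 2 hold for (3), for all $\bar\eta>0$, $\epsilon'>0$ and $\beta_1\in[0,1)$.

### 4.2 RMSProp

RMSProp is the case $\beta_1=0$. Its mean dynamics, which we use only as motivation, are

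$$\dot x=-\gamma F(x)/q,\qquad \tfrac{d}{dt}q^2=\theta\ell,\qquad \ell=F(x)^2+\varsigma^2-q^2 .$$

The vector $\ell$ measures how far the accumulator lags behind the second moment. Define

$$W(x,q)=\sum_{k=1}^d\frac{F_k(x)^2+(q_k-\varsigma_k)^2}{q_k}. \tag{4}$$

Differentiating along the mean dynamics gives

$$\dot W=-2\gamma\,\langle J(F/q),F/q\rangle-\frac\theta2\sum_{k}\frac{\ell_k^2}{q_k^3}.$$

The first term is nonpositive by monotonicity, and it vanishes in bilinear games. The second term can vanish identically only if every $F_k^2$ stays constant, which rotation prevents. A scalar accumulator sees only $\|F\|^2$, which is constant along the circles of (2).

Each discrete step adds an error of order $1/t$, whereas the damping is proportional to $\theta_t$. This is why the theorem requires $t\theta_t$ to grow.

Several ingredients are classical. The weighted squared residual is a standard Lyapunov function for games [15]. Expressions of the form $\sum_k(q_k+\phi_k/q_k)$ underlie the design of AdaGrad [6] and the stationary preconditioner in [3]. We use the predictable surrogate stepsize of [18] and the auxiliary momentum sequence of [20]. Adding a small corrector to a degenerate Lyapunov function follows the idea of hypocoercivity [17].

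## 5 Conclusion

Under the stated smoothness, growth and noise conditions, coordinate-wise accumulation with weights $\exp(t^\kappa)$, $0<\kappa\le1/2$, makes simultaneous gradient play converge in monotone games. The worst-case exponent on affine games is determined by the weights and is the same for all momentum parameters.

We have not treated constant $\beta_2$, or weights between polynomial and stretched-exponential growth. We also do not know whether (G) can be removed from Theorem 1(a).

## References

[1] K. Antonakopoulos, E. V. Belmega, and P. Mertikopoulos. Adaptive extra-gradient methods for min-max optimization and games. arXiv:2010.12100.

[2] M. D. Cattaneo, J. M. Klusowski, and B. Shigida. On the implicit bias of Adam. *ICML*, 2024.

[3] J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. arXiv:2410.24206.

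[4] C. Daskalakis, A. Ilyas, V. Syrgkanis, and H. Zeng. Training GANs with optimism. *ICLR*, 2018.

[5] Z. Dou and Y. Li. On the one-sided convergence of Adam-type algorithms in non-convex non-concave min-max optimization. arXiv:2109.14213.

[6] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

[7] A. Ene and H. L. Nguyen. Adaptive and universal algorithms for variational inequalities with optimal convergence. arXiv:2010.07799.

[8] Understanding dynamics of Adam in zero-sum games: An ODE approach. Preprint, cited by title from memory.

[9] G. Gidel, H. Berard, G. Vignoud, P. Vincent, and S. Lacoste-Julien. A variational inequality perspective on generative adversarial networks. *ICLR*, 2019.

[10] G. Gidel et al. Negative momentum for improved game dynamics. *AISTATS*, 2019.

[11] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling. *NeurIPS*, 2020.

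[12] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[13] M. Liu et al. Towards better understanding of adaptive gradient algorithms in generative adversarial nets. *ICLR*, 2020.

[14] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.

[15] J. B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 33, 1965.

[16] E. K. Ryu, K. Yuan, and W. Yin. ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899.

[17] C. Villani. *Hypocoercivity*. Memoirs of the AMS, 2009.

[18] R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. arXiv:1806.01811.

[19] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[20] Y. Yan, T. Yang, Z. Li, Q. Lin, and Y. Yang. A unified analysis of stochastic momentum methods for deep learning. *IJCAI*, 2018.

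[21] F. Zou and L. Shen. On the convergence of weighted AdaGrad with momentum for training deep neural networks. arXiv:1808.03408v2.

[22] F. Zou, L. Shen, Z. Jie, W. Zhang, and W. Liu. A sufficient condition for convergences of Adam and RMSProp. arXiv:1811.09358.

---

# Supplementary Material

Section A collects martingale bounds and expands one step of the algorithm. Sections B and C prove Theorems 1 and 2. In pathwise estimates, the positive constants $c,C$ may depend on the path but not on time.

Put $u_t=g_t/q_t$, $\alpha_t=\gamma_t/(1-\mu)$ and
$$z_t=x_t+\Big(\frac{\mu}{1-\mu}-\lambda\mu\Big)m_{t-1}.$$
The updates give

$$z_{t+1}-z_t=\frac{m_t-\mu m_{t-1}}{1-\mu}=-\alpha_tu_t+\frac{\mu}{1-\mu}(\rho_t-1)m_{t-1}, \tag{5}$$

and, for $t\ge2$,

$$q_t^2=(1-\theta_t)q_{t-1}^2+\theta_t(g_t^2+\epsilon'+\epsilon_t),\qquad \epsilon_t=\frac{\epsilon}{t-1}\Big(1-\frac1{t\theta_t}\Big)=O(1/t). \tag{6}$$

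Since $\kappa\le1/2$, each of $\gamma_t^2$, $\gamma_t\theta_t$ and $\theta_t^2$ is $O(1/t)$.

## A Preliminary lemmas

**Lemma 1.** Let $X_t$ be martingale differences whose conditional moments of each order are bounded by constants, and let $\pi_t$ be predictable. Almost surely, both of the following hold.

(i) For each $\varepsilon>0$ there is $C$ such that, for all $T$,
$$\Big|\sum_{t\le T}\langle\pi_t,X_t\rangle\Big|\le C+\varepsilon\sum_{t\le T}\|\pi_t\|^2.$$

(ii) For each $\nu\ge0$, if $\pi_t=\tilde O(t^{-\nu})$, then
$$\max_{T/2\le s<T}\frac1{\sqrt{T-s}}\Big|\sum_{t=s}^{T-1}\langle\pi_t,X_t\rangle\Big|=\tilde O(T^{-\nu}).$$

*Proof.* (i) Truncate each $\pi_t$ at a deterministic level that it exceeds with probability at most $2^{-t}$. Almost surely this changes finitely many terms, so we may assume square integrability. A square-integrable martingale converges almost surely where its predictable quadratic variation is finite. Elsewhere, its ratio to that variation tends to zero almost surely [19, §§12.13–12.14]. The variation is at most $C\sum_{t\le T}\|\pi_t\|^2$, which proves (i).

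(ii) Fix rationals $\nu'$ and $\delta>0$, and replace $\pi_t$ by $\pi_t\mathbf 1\{\|\pi_t\|\le t^{-\nu'}\}$. By Burkholder's inequality, the sum from $s$ to $T-1$ has $L^n$ norm at most $C_n'T^{-\nu'}\sqrt{T-s}$.

Take $n\ge2$ with $n\delta>3$. Markov's inequality, a union bound over $s$ and the Borel–Cantelli lemma show that the truncated maximum is eventually at most $T^{\delta-\nu'}$. If $\nu'<\nu$, the truncation changes finitely many terms. Let $\nu'\uparrow\nu$ and $\delta\downarrow0$. ∎

For the rest of Sections A and B, the assumptions of Theorem 1 hold and $t$ is large. Set $U_t=\|m_{t-1}\|/\gamma_t$ and $\bar\mu=(1+\mu)/2$.

**Lemma 2.** Almost surely, $\xi_t=\tilde O(1)$, $\inf_{t,k}q_{t,k}>0$ and $\sup_t\|m_t\|<\infty$. Moreover,

$$U_{t+1}\le\bar\mu U_t+2\|u_t\|,\qquad \|\rho_t-1\|_\infty\le C\theta_t(1+\|u_t\|^2)\le C. \tag{7}$$

*Proof.* The bound on $\xi_t$ follows from (A2) and the Borel–Cantelli lemma.

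The lower bound on $q_t$ is immediate if $\epsilon'>0$. Otherwise $\sigma_k>0$, and for large $t$,
$$\mathbb E_tg_{t,k}^2\ge F_k(x_t)^2+\sigma_k^2/2,\qquad \mathbb E_tg_{t,k}^4\le 8\big(F_k(x_t)^4+C_4\big).$$
By the Paley–Zygmund inequality, $I_t=\mathbf 1\{g_{t,k}^2\ge\sigma_k^2/4\}$ satisfies $\mathbb E_tI_t\ge c$.

Apply Lemma 1(ii) to $I_t-\mathbb E_tI_t$ with coefficient $1$. Eventually, at least $cn/2$ of the $n=\lceil t^{1-\kappa}\rceil$ indices $j$ preceding $t$ have $I_j=1$. By (W), each such index has weight
$$a_j/A_t=\theta_j\prod_{i=j+1}^t(1-\theta_i)\ge c'/n.$$
Hence $\liminf_t q_{t,k}>0$. Every $q_{t,k}$ is positive, so the infimum is positive too.

For large $t$ we have $\epsilon_t\ge0$. Then (6) gives
$$\frac{q_{t-1}}{q_t}\le(1-\theta_t)^{-1/2},\qquad 1-\frac{q_{t-1}^2}{q_t^2}=\frac{\theta_t}{1-\theta_t}\Big(u_t^2+\frac{\epsilon'+\epsilon_t}{q_t^2}-1\Big).$$
Also $\theta_t\|u_t\|^2\le d$ and $|\gamma_t/\gamma_{t-1}-1|\le1/t$. These facts prove the second bound in (7), and they show $\|\rho_t\|_\infty\le1+o(1)$. The first bound in (7) now follows from the update of $m_t$.

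Finally, $\|u_t\|\le C\sqrt t$ implies $U_t\le C\sqrt t$, so $m_t$ is bounded. ∎

We introduce the predictable quantities

$$F_t=F(z_t),\quad J_t=J(z_t),\quad \phi_t=F_t^2+\varsigma^2,\quad \hat q_t^2=(1-\theta_t)q_{t-1}^2+\theta_t\phi_t,$$

$$\ell_t=\phi_t-\hat q_t^2,\quad D_t=\sum_k\frac{\ell_{t,k}^2}{\hat q_{t,k}^3},\quad p_t=\frac{F_t}{\hat q_t},\quad h_t=1+\|p_t\|,\quad H_t=h_t+U_t.$$

We have $\hat q_t\ge c$, $\hat q_t^2\ge\theta_tF_t^2$ and $p_t^2\le\phi_t/\hat q_t^2=1+\ell_t/\hat q_t^2$. Therefore

$$\theta_th_t^2\le C,\qquad \|\ell_t/\hat q_t^2\|\le C\min\{h_t^2,\sqrt{D_t}\},\qquad h_t^4\le C(1+D_t). \tag{8}$$

Also set
$$\omega_t=\xi_t^2-\mathbb E_t\xi_t^2,\qquad \zeta_t=2F_t\xi_t+\omega_t,\qquad b_t=\mathbb E_t\xi_t^2-\sigma^2+\epsilon_t.$$
The pair $X_t=(\xi_t,\omega_t)$ satisfies the hypothesis of Lemma 1, and $\|b_t\|\le Ct^{-\kappa/2}$ by (A3).

**Lemma 3.** Almost surely, $\|u_t\|\lesssim h_t$, $\|q_t-\hat q_t\|\lesssim\theta_th_t$ and $\|z_{t+1}-z_t\|\lesssim\gamma_tH_t$. Moreover,

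$$q_t-\hat q_t=\theta_t\frac{\zeta_t+b_t}{2\hat q_t}+\tilde O(t^{-1}H_t^2), \tag{9}$$

$$z_{t+1}-z_t=-\alpha_t(p_t+\xi_t/\hat q_t)+\tilde O(t^{-1}H_t^3). \tag{10}$$

*Proof.* Let $e_t=F(x_t)-F_t$. By Lemma 2 and Lipschitz continuity, $\|e_t\|\le C\gamma_tU_t\le C$. Substituting $g_t=F_t+\xi_t+e_t$ in (6) gives
$$q_t^2-\hat q_t^2=\theta_t\big[\zeta_t+b_t+e_t(2F_t+2\xi_t+e_t)\big].$$
Dividing by $q_t+\hat q_t\ge\hat q_t$ yields $\|q_t-\hat q_t\|\lesssim\theta_th_t$. Next use the identity
$$q_t-\hat q_t=\frac{q_t^2-\hat q_t^2}{2\hat q_t}-\frac{(q_t-\hat q_t)^2}{2\hat q_t}.$$
The terms omitted from the main part of (9) are $\tilde O(\theta_t\gamma_tU_th_t+\theta_t^2h_t^2)$, which proves (9).

We have $\|g_t/\hat q_t\|\lesssim h_t$ and $\hat q_t/q_t=1+\tilde O(\theta_th_t)$, where $\theta_th_t\le C$ by (8). Hence $\|u_t\|\lesssim h_t$ and
$$u_t=p_t+\xi_t/\hat q_t+\tilde O(\gamma_tU_t+\theta_th_t^2).$$
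By (7), the last term of (5) is both $O(\gamma_tU_t)$ and $\tilde O(\theta_t\gamma_th_t^2U_t)$. This proves the two claims about $z_{t+1}-z_t$. ∎

## B Proof of Theorem 1

Let $W_t=W(z_t,q_{t-1})$, with $W$ defined in (4). The theorem follows from the next estimate.

**Proposition.** Fix a subspace $V$ containing the range of $F$, a point $x^*\in X^*$ and $\tau\in[0,1]$. Almost surely:

(i) $W_t$, $q_t$ and $F_t$ are $\tilde O(1)$, and $x_t-z_t=\tilde O(t^{-1/2})$.

(ii) If the path satisfies

$$\|\Pi_V(z_t-x^*)\|\lesssim\|F_t\|^\tau, \tag{11}$$

then $W_t=\tilde O(t^{-\kappa/(3-\tau)})$.

*Proof of Theorem 1 assuming the Proposition.* Under (G), part (i) implies (11). On the event in Theorem 1(b), part (i) implies (11) with $V=\mathbb R^d$ and $\tau=0$. In both cases the rate follows from
$$\|F(x_t)\|^2\lesssim\|F_t\|^2+1/t\lesssim W_t+1/t.$$

It remains to treat the distance under (G). For $v\in V^\perp$ we have $J(x)^\top v=0$, hence $J(x)v=0$ as in Remark 1. Thus $F$ and $X^*$ are invariant under translations in $V^\perp$.

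The points $x^*+\Pi_V(x_t-x^*)$ are bounded by (G), and $F$ tends to zero along them. All their limit points therefore lie in $X^*$, and $\operatorname{dist}(x_t,X^*)\to0$. ∎

The Proposition rests on three lemmas.

**Lemma 4.** There are predictable vectors $\pi_t$ such that, almost surely,
$$W_{t+1}\le W_t-\tfrac38\theta_tD_t+\langle\pi_t,X_t\rangle+\tilde O(t^{-1}H_t^4),\qquad \|\pi_t\|\le C\big(\gamma_t\|p_t\|+\theta_th_t\sqrt{D_t}\big).$$

**Lemma 5.** Part (i) of the Proposition holds. Almost surely, we also have $H_t=\tilde O(1)$ and

$$\|F_t\|^2+\|\ell_t\|^2\lesssim W_t,\qquad W_t^2\lesssim\|F_t\|^4+D_t,\qquad \big|\sqrt{W_{t+1}}-\sqrt{W_t}\big|\lesssim t^{-1/2}. \tag{12}$$

**Lemma 6.** There are predictable scalars $R_t$ and vectors $\pi_t'$ such that, on almost every path satisfying (11), we have $|R_t|\lesssim W_t$, $\|\pi_t'\|\lesssim\gamma_t\sqrt{W_t}$ and

$$R_{t+1}-R_t=-\frac{2\alpha_t}3\sum_k\frac{F_{t,k}^4}{q_{t-1,k}}+\langle\pi'_t,X_t\rangle+\tilde O\Big(\gamma_t\|F_t\|^{1+\tau}\big(\sqrt{D_t}+t^{-\kappa/2}\big)+\frac1t\Big).$$

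We first deduce the Proposition and then prove the lemmas.

*Proof of the Proposition.* Part (i) is contained in Lemma 5. For part (ii), fix $0<\nu<\kappa/(3-\tau)$ and define $\delta>0$ by $3\delta=\kappa-(3-\tau)\nu$. For large $T$ and $T/2\le t\le T$, set

$$w=T^{-\nu},\qquad \vartheta=w^{1-\tau}T^{-\delta},\qquad \chi=T^{\kappa-1/2}\vartheta,\qquad Y_t=W_t+\chi R_t.$$

Since $\chi\le T^{-\delta}$ and $|R_t|\lesssim W_t$, we have $W_t/2\le Y_t\le2W_t$. Below, $\Lambda=T^{o(1)}\ge1$ bounds the hidden factors on this interval and may be enlarged from line to line. Put $M_t=\langle\pi_t,X_t\rangle+\chi\langle\pi_t',X_t\rangle$.

*Step 1: drift above the level $w$.* Lemmas 4–6 give

$$Y_{t+1}-Y_t\le T^{\kappa-1}\Big[-\frac{D_t+\vartheta\|F_t\|^4}{\Lambda}+\Lambda\vartheta\|F_t\|^{1+\tau}\big(\sqrt{D_t}+T^{-\kappa/2}\big)\Big]+\frac\Lambda T+M_t.$$

By Young's inequality, the positive term in brackets is at most
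$$\frac{D_t}{2\Lambda}+\Lambda^3\vartheta^2\|F_t\|^{2+2\tau}+T^{-\kappa}.$$
Using $\vartheta\le1$ and (12), we obtain

$$Y_{t+1}-Y_t\le T^{\kappa-1}\vartheta\Big[-\frac{W_t^2}\Lambda+\Lambda\vartheta W_t^{1+\tau}\Big]+\frac\Lambda T+M_t.$$

If $W_t\ge w$, then $\vartheta W_t^{1+\tau}\le T^{-\delta}W_t^2$, so the bracket is at most $-w^2/(2\Lambda)$. Moreover $T^{\kappa-1}\vartheta w^2=T^{2\delta-1}$. Hence, for large $T$,

$$Y_{t+1}-Y_t\le-T^{\delta-1}+M_t\qquad\text{whenever }W_t\ge w. \tag{13}$$

*Step 2: improving a known rate.* Suppose $W_t=\tilde O(t^{-\nu_0})$ for some $\nu_0\ge0$. By Lemmas 4–6, both $\pi_t$ and $\pi_t'$ are $\tilde O(\gamma_t\sqrt{W_t})$, hence $\tilde O(t^{-(1+\nu_0)/2})$.

Let $s$ be the smallest integer in $[T/2,T]$ such that $W_t\ge w$ for all $s\le t<T$, and put $n=T-s$. Sum (13) and apply Lemma 1(ii), which is uniform in $s$:

$$Y_T\le Y_s-nT^{\delta-1}+\Lambda T^{-(1+\nu_0)/2}\sqrt n\le Y_s-\tfrac12nT^{\delta-1}+\tfrac12\Lambda^2T^{-\nu_0-\delta}.$$

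If $s=\lceil T/2\rceil$, the right side is negative for large $T$, because $Y_s\le T^{o(1)}$. This contradicts $Y_T\ge0$.

Therefore $W_{s-1}<w$, and the last bound in (12) gives $W_s\le3w$. It follows that
$$W_T\le12\,T^{-\nu}+\Lambda^2T^{-\nu_0-\delta}.$$

Thus the exponent $\nu_0$ can be replaced by $\min\{\nu,\nu_0+\delta\}$. Part (i) allows us to start from $\nu_0=0$, and finitely many repetitions reach $\nu$. Since $\nu<\kappa/(3-\tau)$ was arbitrary, (ii) follows. ∎

*Proof of Lemma 4.* We drop the index $t$ where possible and write $q^-=q_{t-1}$. The passage from $(z_t,q^-)$ to $(z_{t+1},q)$ has three stages.

*From $q^-$ to $\hat q$.* At fixed $z_t$, the function $W=\sum_k(q_k+\phi_k/q_k-2\varsigma_k)$ is convex in $q$. Its gradient at $\hat q$ is $-\ell/\hat q^2$. We also have
$$\hat q-q^-=\frac{\theta\ell}{(1-\theta)(\hat q+q^-)},\qquad (1-\theta)(\hat q+q^-)\le2\hat q.$$
Consequently,
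$$W(z_t,\hat q)-W_t\le-\langle\ell/\hat q^2,\hat q-q^-\rangle\le-\tfrac12\theta D.$$

*From $\hat q$ to $q$.* An exact expansion, followed by (8) and Lemma 3, gives

$$\begin{aligned}W(z_t,q)-W(z_t,\hat q)&=-\langle\ell/\hat q^2,q-\hat q\rangle+\sum_k\frac{\phi_k(q_k-\hat q_k)^2}{\hat q_k^2q_k}\\&=-\tfrac12\theta\langle\ell/\hat q^3,\zeta+b\rangle+\tilde O(t^{-1}H^4).\end{aligned}$$

The term containing $b$ is at most $C\theta\sqrt D\,t^{-\kappa/2}\le\theta D/8+C/t$.

*From $z_t$ to $z_{t+1}$.* Let $\Delta=F_{t+1}-F_t$. Since $F$ and $J$ are Lipschitz, Lemma 3 gives
$$\|\Delta\|\lesssim\gamma H,\qquad \Delta=-\alpha J_t(p+\xi/\hat q)+\tilde O(t^{-1}H^3),\qquad F_t/q=p+\tilde O(\theta h^2).$$
Therefore

$$\begin{aligned}W_{t+1}-W(z_t,q)&=2\langle\Delta,F_t/q\rangle+\langle\Delta,\Delta/q\rangle\\&=-2\alpha\langle J_tp,p\rangle-2\alpha\langle J_t(\xi/\hat q),p\rangle+\tilde O(t^{-1}H^4).\end{aligned}$$

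The term $-2\alpha\langle J_tp,p\rangle$ is nonpositive by monotonicity. Adding the three stages proves the inequality, with

$$\pi_t=\Big(-2\alpha\frac{J_t^\top p}{\hat q}-\theta\frac{\ell\,p}{\hat q^2},\ -\frac{\theta\ell}{2\hat q^3}\Big).$$

The bound on $\pi_t$ follows from (8). ∎

*Proof of Lemma 5.* The error in Lemma 4 has degree four, and by (8) the dissipation $D_t$ controls that degree. We use this to absorb the error.

Fix $0<\delta<\kappa$ and let $S_T=\sum_{t\le T}\theta_tD_t$. All sums start at a sufficiently large time. By (7) and convexity, $U_{t+1}^4\le\bar\mu U_t^4+C\|u_t\|^4$. Summing against the decreasing sequence $t^{\delta/2-1}$ and using $\|u_t\|\lesssim h_t$ gives
$$\sum_{t\le T}t^{\delta/2-1}U_t^4\le C+C\sum_{t\le T}t^{\delta-1}h_t^4.$$
By (8), the errors in Lemma 4 therefore sum to at most
$$C+C\sum_{t\le T}t^{\delta-1}(1+D_t)\le CT^\delta+\tfrac18S_T,$$
where we used $t^{\delta-1}=o(\theta_t)$.

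Again by (8), $\|\pi_t\|^2\le C(1/t+\theta_tD_t)$. Lemma 1(i), with $\varepsilon$ small enough, bounds the martingale sum by $C\log T+S_T/8$. Summing Lemma 4 now gives
$$W_{T+1}+\tfrac18S_T\le CT^\delta.$$
Hence $W_t=\tilde O(1)$.

By (4), $q_{t-1,k}\le W_t+2\varsigma_k$ and $F_{t,k}^2\le q_{t-1,k}W_t$. Thus $q_t$, $F_t$, $\hat q_t$, $\ell_t$, $h_t$ and $u_t$ are all $\tilde O(1)$. By (7), so is $U_t$. This gives $H_t=\tilde O(1)$ and $x_t-z_t=\tilde O(t^{-1/2})$.

For (12), let $r_t=q_{t-1}^2-\varsigma^2$, so that $\ell_t=(1-\theta_t)(F_t^2-r_t)$. Up to factors $t^{o(1)}$ in both directions, $W_t$ is comparable to $\|F_t\|^2+\|r_t\|^2$. It is therefore comparable to $\|F_t\|^2+\|\ell_t\|^2$, while $D_t$ is comparable to $\|\ell_t\|^2$. Since $\|\ell_t\|^4\lesssim\|\ell_t\|^2$, the first two bounds follow.

Finally, $\sqrt{W_t}$ is the norm of the pair
$$\big(F_t/\sqrt{q_{t-1}},\ (q_{t-1}-\varsigma)/\sqrt{q_{t-1}}\big).$$
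By (6) and Lemma 3, this pair changes by $\tilde O(t^{-1/2})$ in one step. ∎

*Proof of Lemma 6.* If $V=\{0\}$, then $F=0$ and we take $R_t=0$ and $\pi_t'=0$. Otherwise let the columns of $B$ be an orthonormal basis of $V$. With $Q=\operatorname{diag}(q)$, define
$$N(q)=Q^{-1}B(B^\top Q^{-1}B)^{-1}B^\top.$$
This matrix satisfies

$$N(q)=N(q)\Pi_V,\qquad N(q)(v/q)=v/q\quad\text{for }v\in V. \tag{14}$$

The matrix and its first two derivatives are bounded by polynomials in $\max_kq_k$ and $\max_kq_k^{-1}$. Define

$$y=N(q)(z-x^*),\qquad \psi=(q^2-\varsigma^2)F(z)-\tfrac13F(z)^3,\qquad R(z,q)=\langle y,\psi\rangle,$$

and put $R_t=R(z_t,q_{t-1})$.

In the rest of the proof, all functions are evaluated at $(z,q)=(z_t,q_{t-1})$. Write $\ell^-=F_t^2-r_t=\ell_t/(1-\theta_t)$. Then $\psi=\frac23F_t^3-\ell^-F_t$. By (11), (14) and Lemma 5,
$$\|y\|+\|\partial_qy\|\lesssim\|F_t\|^\tau,\qquad \|\psi\|\lesssim\|F_t\|,\qquad |R_t|\lesssim\|r_t\|\|F_t\|+\|F_t\|^3\lesssim W_t.$$

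The derivative of $R$ in a direction $(\dot z,\dot q)$ is

$$\langle N(q)\dot z,\psi\rangle-\langle y,\ell^-(J_t\dot z)\rangle+\langle(\partial_qy)\dot q,\psi\rangle+2\langle y,q\,\dot q\,F_t\rangle. \tag{15}$$

The cubic term in $\psi$ is chosen so that $J_t\dot z$ appears only with the factor $\ell^-$. From (15) and (12), $\|\nabla R\|\lesssim\|F_t\|+\|\ell^-\|\lesssim\sqrt{W_t}$.

We have $\hat q_t-q=\theta_t\ell^-/(2q)+\tilde O(\theta_t^2)$ and $H_t=\tilde O(1)$. Hence (9) and (10) become

$$z_{t+1}-z_t=-\alpha_t\frac{F_t+\xi_t}{q}+\tilde O(1/t),\qquad q_t-q=\theta_t\frac{\ell^-+b_t+\zeta_t}{2q}+\tilde O(1/t).$$

Along the segment joining the two states, the quantities $F(z)$, $\Pi_V(z-x^*)$, $q$ and $1/q$ are $\tilde O(1)$. Since $J$ is bounded and Lipschitz, $\nabla R$ has Lipschitz constant $\tilde O(1)$ there. The segment has length $\tilde O(t^{-1/2})$, so the Taylor remainder is $\tilde O(1/t)$.

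Insert the two increments in (15). The terms containing $\xi_t$ and $\zeta_t$ have the form $\langle\pi'_t,X_t\rangle$, where $\pi'_t$ is predictable and $\|\pi'_t\|\lesssim\gamma_t\sqrt{W_t}$.

The remaining direction is $\dot z=-\alpha_tF_t/q$ and $\dot q=\theta_t(\ell^-+b_t)/(2q)$. By (14), the first term of (15) equals
$$-\alpha_t\langle F_t/q,\psi\rangle=-\frac{2\alpha_t}{3}\sum_k\frac{F_{t,k}^4}{q_k}+\tilde O\big(\gamma_t\|F_t\|^2\|\ell^-\|\big).$$
The other three terms are $\tilde O\big(\gamma_t\|F_t\|^{1+\tau}(\|\ell^-\|+\|b_t\|)\big)$, because $\theta_t\le C\gamma_t$. The lemma now follows from $\|F_t\|^2\lesssim\|F_t\|^{1+\tau}$, $\|\ell^-\|\lesssim\sqrt{D_t}$ and $\|b_t\|\le Ct^{-\kappa/2}$. ∎

## C Proof of Theorem 2

In the game (2), $G_t:=F(x_t)$ satisfies $\|G_t\|=\|x_t\|$ and $\langle G_t,x_t\rangle=0$.

For part (c) we use the following oracle. If $|G_{t,k}|\le1$, it returns $g_{t,k}\in\{-1,1\}$ with mean $G_{t,k}$. Otherwise it returns $g_{t,k}=G_{t,k}$. This oracle is unbiased and has $|\xi_{t,k}|\le2$.

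By Lemma 1(i), a martingale sum whose predictable coefficients are $o(t^{-1/2})$ is $o(\log T)$. We use this fact repeatedly.

**A common estimate.** In each of the three settings, consider a path on which $x_t\to0$. Then $g_{t,k}^2\to1$. Since $\sum_t\theta_t=\infty$, the vector $q_t$ tends to a positive limit.

Both $q_t-q_{t-1}$ and $\rho_t-1$ are $O(\theta_t)$, so $m_t=O(\gamma_t)$. Using (5), we get

$$z_t=x_t+O(\gamma_t),\qquad z_{t+1}=z_t-\alpha_tg_t/q_t+O(1/t),\qquad \langle z_t,G_t\rangle=o(\gamma_t). \tag{16}$$

Let $\mathcal E_t=\sum_kq_{t-1,k}z_{t,k}^2$. Expanding the square and using (16) gives
$$\mathcal E_{t+1}-\mathcal E_t=\langle z_t^2,q_t-q_{t-1}\rangle-2\alpha_t\langle z_t,\xi_t\rangle+\frac{c_*+o(1)}t,$$
where $c_*=\lim_t t\alpha_t^2\langle g_t,g_t/q_t\rangle>0$. The martingale term sums to $o(\log T)$, and $\mathcal E_t\to0$. Thus almost every convergent path satisfies

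$$\sum_{t\le T}\langle z_t^2,q_t-q_{t-1}\rangle=-(c_*+o(1))\log T. \tag{17}$$

**Proof of (a).** Suppose $\|x_t\|^2=o(t^{-\kappa/2})$. By (16), $\theta_t(\|z_t\|^4+\|G_t\|^4)=o(1/t)$. The vector $\bar r_t=v_t/A_t-1$ obeys
$$\bar r_t=(1-\theta_t)\bar r_{t-1}+\theta_t(G_t^2+2G_t\xi_t).$$
By convexity of the squared norm,

$$\|\bar r_t\|^2\le(1-\theta_t)\|\bar r_{t-1}\|^2+\theta_t\|G_t\|^4+4\theta_t^2\|G_t\|^2+4\theta_t\big\langle(1-\theta_t)\bar r_{t-1}+\theta_tG_t^2,\,G_t\xi_t\big\rangle.$$

The two middle terms are $o(1/t)$. The last term is a martingale difference with coefficient $o(t^{-1/2})$. Summing gives $\sum_{t\le T}\theta_t\|\bar r_{t-1}\|^2=o(\log T)$.

Next,
$$q_t-q_{t-1}=\theta_t\frac{G_t^2-\bar r_{t-1}+2G_t\xi_t}{2q_{t-1}}+O(1/t).$$
Take the inner product with $z_t^2$ and sum over $t\le T$. The martingale term and the remainder each contribute $o(\log T)$. The other terms contribute, in absolute value, at most
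$$C\sum_{t\le T}\theta_t\big(\|z_t\|^4+\|G_t\|^4+\|\bar r_{t-1}\|^2\big)=o(\log T).$$
This contradicts (17), so the supposed event has probability zero.

**Proof of (b).** Here $q_t$ is a scalar. On a path with $x_t\to0$, replacing $q_t$ by $q_{t-1}$ in (16) changes the step by $O(1/t)$. Hence, for some $c_{**}>0$,
$$\|z_{t+1}\|^2-\|z_t\|^2=-\frac{2\alpha_t}{q_{t-1}}\langle z_t,\xi_t\rangle+\frac{c_{**}+o(1)}t.$$
Summing gives $\|z_T\|^2=(c_{**}+o(1))\log T$ on almost every such path. This contradicts $z_T\to0$.

**Proof of (c).** If $x_t\to0$, then eventually $g_{t,k}^2=1$, and so $\bar r_t=(1-\theta_t)\bar r_{t-1}$. Each coordinate of $\bar r_t$ is then eventually monotone and convergent. It follows that $\sum_t\|q_t-q_{t-1}\|<\infty$. The left side of (17) is therefore bounded, which is a contradiction. ∎
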